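\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumpt}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\DM}{D_{\mathrm{M}}}
\newcommand{\DQ}{D_{\mathrm{Q}}}

\begin{document}

\title{Two Nearly Dimension-Free Algorithms for Non-Lipschitz Convex Minimization over the Simplex and Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two mirror descent-type algorithms for minimizing a convex function that is finite on the relative interior of the probability simplex, or of the set of density matrices, in dimension $d$.
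Neither needs the optimal value or any other parameter of the function.
With $N \geq \log d$ subgradients, the first finds a value no larger than the supremum of the function over any ball of radius $8\sqrt{(\log d)/N}$ in measured relative entropy.
If the optimality gap is bounded by a non-decreasing concave function $\omega$ of this divergence from a single point, then the second has error at most $\omega(O((\log d + \log\log N)/N))$ once $N$ exceeds a constant times $\log^2 d$.
In high dimension, both guarantees are optimal up to constants among deterministic first-order methods.
Even for H\"older continuous functions, no step size rule gives entropic mirror descent such guarantees, and on some Euclidean polytopes every deterministic method that queries feasible points needs a number of queries polynomial in $d$.
\end{abstract}

\section{Introduction}

Let $\X$ be the set of $d \times d$ density matrices, where $d \geq 2$, and let $\X_+$ consist of the positive definite ones.
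This paper is about the problem
\begin{equation}
f^\star \coloneqq \inf_{x \in \X_+} f(x), \tag{P} \label{eq_problem}
\end{equation}
where $f : \X_+ \to \mathbb{R}$ is convex.
Minimization over the probability simplex is the diagonal case.
When $f$ is $G$-Lipschitz in the trace norm, $N$ iterations of entropic mirror descent give the error $O(G\sqrt{(\log d)/N})$ \cite{NY83,BT03}.
This mild dependence on $d$ is the main attraction of the method.

In portfolio selection, quantum state tomography, and the minimization of quantum R\'enyi divergences, the subgradients are unbounded near the boundary, so the bound above is void.
You and Li \cite{YL22}, following You, Cheng, and Li \cite{YCL22}, showed that mirror descent with Polyak-type step sizes still reaches $f^\star$ asymptotically.
Their results need neither $f^\star$ nor a global regularity condition, but provide no rate.
Rates are known under global conditions such as relative smoothness \cite{BBT17} and relative Lipschitz continuity \cite{Lu19}; see Kunstner et al.\ \cite{KDPT26} for a norm-free Polyak step size.
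The multiplicative method of Cover \cite{Cov84} has error $O((\log d)/N)$ for logarithmic losses \cite{LCL21}.
Zhao \cite{Zha22} extended this to log-homogeneous functions with a convex log-gradient, and Chu and Li \cite{CL26} to log-homogeneous functions on the simplex that satisfy a second-order condition.

We show that, on $\X$, the logarithmic dependence on $d$ requires no such structure.
It is enough to control $f$ around one point, which may lie on the boundary.
Write $\DM$ for the measured relative entropy; on the simplex, it is the Kullback--Leibler divergence.
There are two main results.
\begin{enumerate}
\item For every convex $f$, every $u \in \X$, and $N \geq \log d$, the first algorithm satisfies
\[
\min_{k \leq N} f(x_k) \leq \sup \left\{ f(y) : y \in \X_+,\ \DM(u,y) \leq 8\sqrt{(\log d)/N} \right\}.
\]
In particular, $O(\log d)$ subgradients suffice for any fixed accuracy and any fixed modulus of continuity in the trace norm.
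\item Suppose that $f - f^\star \leq \omega(\DM(u,\cdot))$ for some $u \in \X$ and some non-decreasing concave $\omega$.
Once $N$ exceeds a constant times $\log^2 d$, the second algorithm has error at most $\omega(O((\log d + \log\log N)/N))$.
It is not told $\omega$; its only input is $N$.
\end{enumerate}
Both results also hold for the quantum relative entropy, whose balls are smaller, at the cost of a factor $O(\log N)$ in the radius.
Appendix \ref{sec_appendix} applies them to the problems above (for R\'enyi orders below one, and at least $1/2$ in the sandwiched case) and to Bures--Wasserstein barycenters.
It also treats two non-smooth problems: the diamond norm with \emph{relative} error, and a smooth conditional entropy.

Section \ref{sec_lower} shows how far such results can go.
For deterministic methods and $d$ polynomially large in $N$, both guarantees above are optimal up to constants, including the factor $\log d$.
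A power of $d$ appears if the relative entropy is replaced by a R\'enyi divergence of any order above one.
The same happens, already for H\"older continuous $f$, if one only changes the step size of mirror descent, or if the simplex is replaced by a general Euclidean polytope.
We do not prove lower bounds for randomized first-order methods, and we do not know whether the extra factor for the quantum relative entropy is necessary.

The closest earlier guarantee is that of the normalized subgradient method; see Nesterov \cite[Section 3.2]{Nes04} and Grimmer \cite{Gri19}.
It bounds the best value by the supremum of $f$ over a small norm ball around a minimizer.
That ball is not intersected with the feasible set, so the bound is void when $f$ does not extend beyond a boundary minimizer.
Moving the ball inside $\X$ costs a power of $d$.
Our balls are always subsets of $\X_+$.

The algorithms are assembled from known parts.
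The update is the Prod rule of Cesa-Bianchi et al.\ \cite{CMS07}, used for logarithmic losses by Orseau et al.\ \cite{OLL17}, in the matrix form of Lin et al.\ \cite{LCL21}.
The second algorithm mixes step sizes as Koolen and van Erven \cite{KE15} do, rescales large subgradients in the manner of Cutkosky \cite{Cut19}, and borrows a budget test from the subgradient level method \cite{GK99,YL22}.
What is new is the analysis, which does not go through a regret bound for the linearized losses.
We show instead that whenever a step makes little progress toward $u$, some point close to $u$ is about as bad as the current iterate.

\section{Problem Formulation and Useful Facts}

\subsection{Problem Formulation}

Write $\ip{a}{b} \coloneqq \tr(ab)$ for Hermitian matrices and $\norm{\cdot}_1$ for the trace norm.
An oracle returns $f(x)$ and a subgradient $g(x)$ at any $x \in \X_+$.
After adding a multiple of $I$ to $g(x)$, we have
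\begin{equation}
\ip{g(x)}{x} = 0 \quad\text{and}\quad f(y) \geq f(x) + \ip{g(x)}{y}, \quad \forall y \in \X_+ . \label{eq_subgradient}
\end{equation}
For an iterate $x_k$, put $g_k \coloneqq g(x_k)$ and $w_k \coloneqq \lambda_{\max}(g_k)$.
If $g_k = 0$, then $x_k$ solves \eqref{eq_problem}.
Otherwise $w_k > 0$, because $x_k \succ 0$.

Both algorithms use the mapping
\[
T(W, g; \eta) \coloneqq \exp\left( \log W + \log(I - \eta g) \right), \qquad W \succ 0,\ \eta g \prec I .
\]
Entropic mirror descent has $-\eta g$ in place of $\log(I - \eta g)$.
The Golden--Thompson inequality, $\tr e^{a+b} \leq \tr(e^a e^b)$, gives
\begin{equation}
\tr T(W, g; \eta) \leq \tr W - \eta \ip{g}{W}. \label{eq_gt}
\end{equation}

For $u \in \X$ and $y \succeq 0$, the measured and quantum relative entropies are
\begin{align*}
\DM(u,y) &\coloneqq \sup_{W \succ 0} \left\{ \ip{u}{\log W} - \ip{y}{W - I} \right\}, \\
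\DQ(u,y) &\coloneqq \ip{u}{\log u - \log y} + \tr y - 1 .
\end{align*}
Both take values in $[0,\infty]$.
For $y \in \X$, the first is the largest Kullback--Leibler divergence between the outcome distributions of a measurement applied to $u$ and $y$ \cite{BFT17}.
Pinsker's inequality and data processing therefore give
\begin{equation}
\tfrac12 \norm{u - y}_1^2 \leq \DM(u,y) \leq \DQ(u,y), \quad \forall u, y \in \X . \label{eq_pinsker}
\end{equation}
We treat the two cases together.
Let $D$ be either $\DM$ or $\DQ$, and define for $\mu \in (0,1]$
\[
\Lambda(\mu) \coloneqq \begin{cases} 1, & D = \DM, \\ 12 + 2\log(1/\mu), & D = \DQ. \end{cases}
\]

A function on the simplex is viewed as a function of the diagonal of $x$.
The iterates are then diagonal.
Since $\DM(u,y)$ is at least the Kullback--Leibler divergence between the diagonals, our results for $\DM$ hold on the simplex with that divergence.

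\subsection{Assumptions}

The first algorithm needs only the following.

\begin{assumpt} \label{assump_convex}
The function $f$ is convex and finite on $\X_+$.
\end{assumpt}

This already implies that subgradients exist on $\X_+$ and that $f^\star$ is finite.
The guarantee for the second algorithm is expressed through a growth bound at one point.

\begin{assumpt} \label{assump_growth}
There are $u \in \X$ and a non-decreasing concave function $\omega : [0,\infty) \to [0,\infty)$ such that
\[
f(y) - f^\star \leq \omega(D(u,y)), \quad \forall y \in \X_+ .
\]
\end{assumpt}

We allow $\omega(0) > 0$, so $u$ need not be a minimizer.
The function $f$ may be non-differentiable and unbounded.

\subsection{Useful Facts}

The first lemma lets us work with unnormalized matrices.

\begin{lem} \label{lem_normalize}
If $u \in \X$, $y, y' \succeq 0$, and $y + y' \neq 0$, then
\[
D\left( u, \frac{y + y'}{\tr(y + y')} \right) \leq D(u,y) + \tr y' .
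\]
\end{lem}

\begin{proof}
We have $D(u, y + y') \leq D(u,y) + \tr y'$.
This follows from $\ip{y'}{W} \geq 0$ for $\DM$, and from the operator monotonicity of the logarithm for $\DQ$.
Both definitions also give $D(u, cx) = D(u,x) + c - 1 - \log c \geq D(u,x)$ for $x \in \X$ and $c > 0$.
\end{proof}

The next lemma is the main tool.
It turns the quantity $\ip{u}{\log(I+R)}$, which the update controls, into a linear function evaluated near $u$, which convexity controls.
Its commutative case is a standard duality for the Kullback--Leibler divergence, used for example by Honda and Takemura \cite{HT10}.

\begin{lem} \label{lem_key}
Let $u \in \X$, $R \succeq -I/2$, and $\mu \in (0,1]$.
Put $P \coloneqq \ip{u}{\log(I + R)}$.
There is $y \succeq 0$ such that $e^{-P} \leq \tr y \leq 3$ and
\[
\ip{R}{y} + \frac{D(u,y)}{\Lambda(\mu)} \leq P + \mu .
\]
\end{lem}

\begin{proof}
Put $Y \coloneqq (I+R)^{-1} \preceq 2I$ and $a \coloneqq \ip{u}{Y}$.
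Jensen's inequality gives $e^{-P} \leq a \leq 2$.

\emph{The case $D = \DM$.}
The gradient of the concave function $W \mapsto \ip{u}{\log W}$ at $I + R$ is
\[
y \coloneqq \int_0^\infty (I + R + tI)^{-1} u \, (I + R + tI)^{-1} \, dt \succeq 0 .
\]
Hence the supremum defining $\DM(u,y)$ is attained at $W = I + R$, and $\DM(u,y) = P - \ip{R}{y}$.
Moreover, $\tr y = a$.

\emph{The case $D = \DQ$.}
We may replace $u$ by a purification and $R$ by $R \otimes I$, and take a partial trace at the end, because this does not increase $\DQ$.
So assume that $u = \psi\psi^*$ for a unit vector $\psi$.
Define
\[
\chi(t) \coloneqq t - 1 - \log t, \qquad V \coloneqq \ip{u}{\chi(Y)} = a - 1 + P, \qquad \phi \coloneqq Y^{1/2}\psi .
\]
Since $RY = I - Y$, $\chi$ is convex, and $\chi(t) \geq (1 - \sqrt{t})^2$, we have
\begin{equation}
\norm{\phi}_2^2 = a, \quad \phi^* R \phi = P - V, \quad \chi(a) \leq V, \quad \norm{\psi - \phi}_2^2 \leq V . \label{eq_phi}
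\end{equation}

The matrix $\phi\phi^*$ is in general at infinite divergence from $u$, so we add a small amount of mass at each scale of $R$.
Let $Q_0$ be the spectral projection of $I + R$ for $[1/2, 2)$, and $Q_j$ that for $[2^j, 2^{j+1})$, $j \geq 1$.
Put $m_j \coloneqq \norm{Q_j\psi}_2^2$.
The vectors $\psi_j \coloneqq Q_j\psi/\sqrt{m_j}$, for $m_j > 0$, are orthonormal, and their span contains $\psi$.
With $\theta \coloneqq \mu/3$, set
\[
E \coloneqq \theta \sum_{j : m_j > 0} 4^{-j} \psi_j\psi_j^*, \qquad y \coloneqq \phi\phi^* + E .
\]
Then $\tr E \leq 4\theta/3$, so $e^{-P} \leq \tr y \leq 3$.
Also $\ip{R}{E} \leq \theta \sum_{j \geq 0} 4^{-j}(2^{j+1} - 1) = 8\theta/3$.

The logarithm is operator monotone and inversion reverses the order, so
\begin{align}
-\ip{u}{\log y} &= -\ip{u}{\log(y + \theta^2 I)} + \int_0^{\theta^2} \ip{u}{(y + tI)^{-1}} \, dt \notag \\
&\leq -\ip{u}{\log(\phi\phi^* + \theta^2 I)} + \int_0^{\theta^2} \ip{u}{(E + tI)^{-1}} \, dt . \label{eq_split}
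\end{align}
Let $s$ be the squared distance from $\psi$ to the line spanned by $\phi$.
By \eqref{eq_phi}, $s \leq V$.
The first term in \eqref{eq_split} equals
\[
-(1-s)\log(a + \theta^2) - s\log\theta^2 \leq -\log a + s\log(a/\theta^2) \leq -\log a + V\log(2/\theta^2).
\]
For $j \geq 1$, on the range of $Q_j$ we have $\chi(Y) \succeq \chi(2^{-j}) I \succeq j\chi(1/2) I$, because $j \mapsto \chi(2^{-j})$ is convex and vanishes at zero.
The second term in \eqref{eq_split} therefore equals
\[
\sum_j m_j \log(1 + 4^j\theta) \leq \theta + \log 4 \sum_j j m_j \leq \theta + \frac{\log 4}{\chi(1/2)} V \leq \theta + 7.2\, V .
\]
Adding $\tr y - 1$ and using $\chi(a) \leq V$, we obtain
\[
\DQ(u,y) \leq \left( 8.2 + \log(18/\mu^2) \right) V + 7\theta/3 \leq \Lambda(\mu) V + 7\theta/3 .
\]
Thus $\ip{R}{y} + \DQ(u,y)/\Lambda(\mu) \leq (P - V + 8\theta/3) + (V + 7\theta/36) \leq P + \mu$.
\end{proof}

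\section{First Algorithm}

\subsection{Algorithm and Convergence Guarantee}

The first method is Algorithm \ref{alg_first}.
Its step size is scaled by the largest eigenvalue of the subgradient rather than by a norm.
Very negative eigenvalues, which typically arise near the boundary, are damped by the logarithm in $T$ and do not shorten the step.

\begin{algorithm}[t]
\caption{First Algorithm}
\label{alg_first}
\begin{algorithmic}[1]
\REQUIRE An integer $N \geq \log d$.
\STATE $\gamma \leftarrow (\log d)/N$, \ $\lambda \leftarrow \sqrt{\gamma/\Lambda(\gamma)}$, \ $W \leftarrow I/d$.
\FOR{$k = 1, \dots, N$}
\STATE $x_k \leftarrow W/\tr W$. Query $g_k$, and stop if $g_k = 0$.
\STATE $\eta_k \leftarrow \lambda / ((1 + \lambda) w_k)$.
\STATE $W \leftarrow T(W, g_k; \eta_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm} \label{thm_first}
Let Assumption \ref{assump_convex} hold.
Suppose that $\gamma \coloneqq (\log d)/N \leq 1$ and $\Lambda(\gamma)\gamma \leq 1$.
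For every $u \in \X$, Algorithm \ref{alg_first} satisfies
\[
\min_k f(x_k) \leq \sup\left\{ f(y) : y \in \X_+,\ D(u,y) \leq 8\sqrt{\Lambda(\gamma)\gamma} \right\}.
\]
\end{thm}

Take $D = \DM$, and suppose that $f \leq f^\star + \varepsilon$ at all points of $\X_+$ within trace-norm distance $r \leq 2$ of some $u \in \X$.
By \eqref{eq_pinsker}, the error is at most $\varepsilon$ as soon as $N \geq 256\, r^{-4}\log d$.
A convex function is continuous on $\X_+$, so such $u$ and $r$ exist for every $\varepsilon > 0$.
Hence the error tends to zero as $N \to \infty$ for every $f$.

\subsection{Proof of Theorem \ref{thm_first}}

We may assume that the algorithm does not stop early.
By \eqref{eq_subgradient} and \eqref{eq_gt}, the trace of $W$ never increases.
Thus $W \preceq I$ at the end, which means that
\[
\sum_{k=1}^N \log(I - \eta_k g_k) \preceq (\log d) I .
\]
Choose $k$ with $\ip{u}{\log(I - \eta_k g_k)} \leq \gamma$, and put $R \coloneqq \lambda(I - g_k/w_k) \succeq 0$.
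Since $I + R = (1 + \lambda)(I - \eta_k g_k)$, we have $\ip{u}{\log(I + R)} \leq \lambda + \gamma$.

Apply Lemma \ref{lem_key} with $\mu = \gamma$, and write $\Lambda = \Lambda(\gamma)$.
Both $\ip{R}{y}$ and $D(u,y)$ are non-negative, so
\[
\tr y \geq 1 - \lambda - \gamma, \qquad \ip{R}{y} \leq \lambda + 2\gamma, \qquad D(u,y) \leq \Lambda(\lambda + 2\gamma).
\]
It follows that
\[
-\frac{\ip{g_k}{y}}{w_k} = \frac{\ip{R}{y}}{\lambda} - \tr y \leq c \coloneqq \frac{2\gamma}{\lambda} + \lambda + \gamma .
\]
Let $\pi$ be the rank-one projection onto a top eigenvector of $g_k$.
Let $\tilde{y} \in \X_+$ be $y + c\pi + \gamma x_k$ divided by its trace.
Then $\ip{g_k}{\tilde{y}} \geq 0$, so $f(x_k) \leq f(\tilde{y})$ by \eqref{eq_subgradient}.
Finally, Lemma \ref{lem_normalize} and the choice of $\lambda$ give
\[
D(u, \tilde{y}) \leq \Lambda(\lambda + 2\gamma) + c + \gamma \leq 4\sqrt{\Lambda\gamma} + 4\Lambda\gamma \leq 8\sqrt{\Lambda\gamma}.
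\]
This proves the theorem.

\section{Second Algorithm}

\subsection{Algorithm and Convergence Guarantee}

Under Assumption \ref{assump_growth}, the square root in Theorem \ref{thm_first} can be removed, but the right step size then depends on $\omega$.
Algorithm \ref{alg_second} keeps one matrix for each of $J$ candidate step sizes, and all of them share one oracle call per iteration.
Define
\[
J \coloneqq \lceil \log_2(d^2 N) \rceil, \qquad B \coloneqq \log(dJ).
\]
Notice that $J \geq 2$ and $B > 1$.

When the largest remaining candidate is too large for the current subgradient, all steps are shortened by a factor $s_k < 1$.
We call such an iteration \emph{short}.
The largest candidate is dropped after it has caused more than $8B$ short iterations.

\begin{algorithm}[t]
\caption{Second Algorithm}
\label{alg_second}
\begin{algorithmic}[1]
\REQUIRE $N \in \mathbb{N}$.
\STATE $l \leftarrow 1$, \ $c \leftarrow 0$, \ $W_j \leftarrow I/(dJ)$ for $1 \leq j \leq J$.
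\FOR{$k = 1, \dots, N$}
\STATE $x_k \leftarrow \sum_{j=l}^J 2^{-j} W_j \big/ \sum_{j=l}^J 2^{-j} \tr W_j$. Query $g_k$, and stop if $g_k = 0$.
\STATE If $k = 1$, set $\eta_j \leftarrow 2^{-j} d / w_1$ for $1 \leq j \leq J$.
\STATE $s_k \leftarrow \min\{ 1, 1/(2\eta_l w_k) \}$.
\STATE $W_j \leftarrow T(W_j, g_k; s_k\eta_j)$ for $l \leq j \leq J$.
\STATE If $s_k < 1$, set $c \leftarrow c + 1$.
\STATE If $c > 8B$, set $l \leftarrow l + 1$ and $c \leftarrow 0$. Stop if $l > J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm} \label{thm_second}
Under Assumptions \ref{assump_convex} and \ref{assump_growth}, and for $N \geq 18BJ$, Algorithm \ref{alg_second} satisfies
\[
\min_k f(x_k) - f^\star \leq \omega\left( 171\, \Lambda(B/N)\, \frac{B}{N} \right).
\]
\end{thm}

The algorithm does not depend on $u$, $\omega$, or $D$, so the bound holds for all valid choices at once.
For example, suppose that $f(y) - f^\star \leq H\norm{y - u}_1^s$ on $\X_+$ for some $s \in (0,2]$.
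By \eqref{eq_pinsker}, the error is at most $H(342B/N)^{s/2}$.

\subsection{Proof of Theorem \ref{thm_second}}

Put $\mu \coloneqq B/N$, $\Lambda \coloneqq \Lambda(\mu)$, and $\delta \coloneqq 171\Lambda\mu$.
Let $L \geq 0$ be a supergradient of $\omega$ at $\delta$, and put $v \coloneqq f^\star + \omega(\delta) - L\delta$.
Then
\begin{equation}
f(y) \leq v + L D(u,y), \quad \forall y \in \X_+ , \label{eq_linear}
\end{equation}
and $v \geq f^\star + \omega(0) \geq f^\star$.
We must find $k$ with $\Delta_k \coloneqq f(x_k) - v \leq L\delta$.
We may assume that $\Delta_k > 0$ for every iterate.
This implies $L > 0$ and $g_k \neq 0$.
Define
\[
\eta^\star \coloneqq \frac{1}{16\Lambda L}.
\]

The first lemma says that steps no longer than $\eta^\star$ lose at most $\mu$, and that they gain a constant when they meet the cap $\eta w_k = 1/2$.

\begin{lem} \label{lem_progress}
Let $0 < \eta \leq \eta^\star$ and $\eta w_k \leq 1/2$.
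Then $P \coloneqq \ip{u}{\log(I - \eta g_k)}$ satisfies
\[
P + \mu \geq \min\left\{ \tfrac14, \tfrac34 \eta\Delta_k \right\}.
\]
If $\eta w_k = 1/2$, then $P + \mu \geq 1/4$.
\end{lem}

\begin{proof}
Take $y$ from Lemma \ref{lem_key} with $R = -\eta g_k$.
Let $\pi$ be the rank-one projection onto a top eigenvector of $g_k$, let $b \in \{0,1\}$, and put $Z \coloneqq \tr y + b \in [e^{-P}, 4]$.
Apply \eqref{eq_subgradient}, \eqref{eq_linear}, and Lemma \ref{lem_normalize} to the normalization of $y + b\pi + t x_k$.
Letting $t \downarrow 0$ gives
\[
\Delta_k + \frac{\ip{g_k}{y} + b w_k}{Z} \leq L\left( D(u,y) + b \right).
\]
Multiply by $\eta Z$.
Since $\eta Z L \leq 1/(4\Lambda) \leq 1/4$, we get
\[
\eta Z \Delta_k + b\eta w_k \leq \ip{R}{y} + \frac{D(u,y)}{\Lambda} + \frac{b}{4} \leq P + \mu + \frac{b}{4}.
\]
The choice $b = 1$ proves the second claim.
The choice $b = 0$ gives $P + \mu \geq e^{-P}\eta\Delta_k$.
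This proves the first claim, because $e^{-P} \geq 3/4$ when $P \leq 1/4$.
\end{proof}

\begin{lem} \label{lem_grid}
Either $\Delta_1 \leq L\delta$, or $\eta^\star/2 \leq \eta_j \leq \eta^\star$ for some $1 \leq j \leq J$.
\end{lem}

\begin{proof}
We have $x_1 = I/d$.
Let $\pi$ be the rank-one projection onto a top eigenvector of $g_1$, and put $y \coloneqq (x_1 + \pi)/2 \succeq I/(2d)$.
Then $D(u,y) \leq \log(2d)$.
By \eqref{eq_subgradient}, \eqref{eq_linear}, and $\Delta_1 > 0$, we have $w_1/2 \leq L\log(2d)$.
Hence $\eta^\star \leq \log(2d)/(8w_1) \leq \eta_1$.
If $\eta_J \leq \eta^\star$, the second alternative follows.

Otherwise $w_1 < 16\Lambda L d\, 2^{-J}$.
Since $\tr g_1 = 0$, we have $g_1 \succeq -d w_1 I$.
So \eqref{eq_subgradient} gives $\Delta_1 \leq f(x_1) - f^\star \leq d w_1 \leq 16\Lambda L/N \leq L\delta$.
\end{proof}

It remains to treat the second alternative.
Fix such an index $j$.
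By \eqref{eq_gt}, iteration $k$ increases $\sum_{i \geq l} \tr W_i$ by at most
\[
-s_k \Big\langle g_k, \sum_{i \geq l} \eta_i W_i \Big\rangle ,
\]
which is zero because the sum is a multiple of $x_k$.
Dropping a candidate only decreases $\sum_{i \geq l} \tr W_i$, so this quantity stays at most one.

Suppose that $l \leq j$ at the start of iteration $K$.
Put $P_k \coloneqq \ip{u}{\log(I - s_k\eta_j g_k)}$ for $k \leq K$.
After iteration $K$ we have $W_j \preceq I$, while initially $\log W_j = -BI$.
Therefore
\begin{equation}
\sum_{k=1}^K (P_k + \mu) \leq B + N\mu = 2B . \label{eq_budget}
\end{equation}
Lemma \ref{lem_progress} applies with $\eta = s_k\eta_j$, so every summand is positive.
A short iteration with $l = j$ has $s_k\eta_j w_k = 1/2$ and contributes at least $1/4$.
There are thus at most $8B$ such iterations.
By induction on $K$, candidate $j$ is never dropped, and \eqref{eq_budget} holds with $K = N$.

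Each value of $l$ accounts for at most $8B + 1 \leq 9B$ short iterations.
Since $N \geq 18BJ$, at least $N/2$ iterations have $s_k = 1$.
By \eqref{eq_budget}, one of them satisfies $P_k + \mu \leq 4\mu < 1/4$.
For this iteration, Lemma \ref{lem_progress} gives
\[
\Delta_k \leq \frac{16\mu}{3\eta_j} \leq \frac{512}{3}\Lambda L\mu \leq L\delta .
\]
This proves the theorem.

\section{Lower Bounds} \label{sec_lower}

\subsection{Statements}

In this section, points are vectors, $x(i)$ denotes the $i$-th entry of $x$, and $D$ is the Kullback--Leibler divergence.
A deterministic first-order method queries feasible points $x_1, \dots, x_N$, and its output counts as a query.
It receives function values and subgradients chosen by the oracle.
Statements about the simplex refer to its relative interior, except that $u$ may lie on the boundary.

\begin{thm} \label{thm_lower}
Fix a deterministic first-order method making $N$ queries on the probability simplex in $\mathbb{R}^d$.
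In each case below, there are a convex function $f$ with $f^\star = 0$ and a probability vector $u$ with the stated properties.
\begin{enumerate}[(a)]
\item If $0 < \delta \leq 1/16$, $d \geq (2/\delta)^8$, and $N \leq (\log d)/(512\delta^2)$, then $f$ vanishes on $\{ y : D(u,y) \leq \delta \}$, but $f(x_k) > 0$ for all $k$.
\item If $\omega \geq 0$ is non-decreasing and $d \geq (2eN)^2$, then $f \leq \omega(D(u,\cdot))$, but $f(x_k) \geq \frac12\omega\big( (\log d)/(2N) \big)$ for all $k$.
\item Let $\beta > 1$ and $D_\beta(u,y) \coloneqq \frac{1}{\beta-1}\log\sum_i u(i)^\beta y(i)^{1-\beta}$.
If $N \leq (d/(2e))^{1 - 1/\beta}$, then $f$ vanishes on $\{ y : D_\beta(u,y) \leq 1 \}$, but $f(x_k) > 0$ for all $k$.
\end{enumerate}
\end{thm}

Theorem \ref{thm_first} reaches the radius $\delta$ with $\lceil 64\delta^{-2}\log d \rceil$ queries, so part (a) shows that it is optimal up to a constant.
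A non-negative concave $\omega$ satisfies $\omega(Ct) \leq C\omega(t)$ for $C \geq 1$, and $B \leq 2\log d$ when $d \geq (2eN)^2$.
So part (b) and Theorem \ref{thm_second} determine the deterministic minimax error on the simplex under Assumption \ref{assump_growth}.
It is $\Theta(\omega((\log d)/N))$ for every $\omega$, whenever $18BJ \leq N \leq \sqrt{d}/(2e)$.

The next result explains why we changed the update and not just the step size.
It covers, in particular, both step sizes of You and Li \cite{YL22} with the entropic mirror map.

\begin{thm} \label{thm_md}
For $s \in (0,1)$, there is a convex $f$ on the simplex in $\mathbb{R}^d$ with $|f(x) - f(y)| \leq 3\norm{x - y}_1^s$ and the following property.
Let $h$ be a permutation-invariant Legendre function whose domain has the open positive orthant as its interior.
Mirror descent with mirror map $h$, started at the uniform distribution with any non-negative step sizes and any subgradients, satisfies $f(x_k) \geq f^\star + 1/4$ for all $k \leq d^{1-s}/12$.
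\end{thm}

The feasible set also matters.
For $s = 1$, the projected subgradient method would solve the following problem with $O(1)$ queries.

\begin{thm} \label{thm_polytope}
Let $s \in (0,1)$ and $N \geq 2$.
There is a polytope $\mathcal{K}$ in the Euclidean ball of radius $\sqrt2$ in dimension $O_s(N^{1/(1-s)}\log N)$ with the following property.
For every deterministic first-order method making $N$ queries in $\mathcal{K}$, there is a convex $f$ with $|f(x) - f(y)| \leq 6\norm{x - y}_2^s$ on $\mathcal{K}$ and $f(x_k) \geq \min_{\mathcal{K}} f + 1/2$ for all $k$.
\end{thm}

\subsection{Proof of Theorem \ref{thm_lower}}

We use a resisting oracle \cite{NY83}.
Let $F \geq 0$ be a maximum of finitely many affine functions.
Answer each query with the value of $F$ and the gradient of an active piece.
Afterwards, let $f$ be the maximum of zero and the pieces that were returned.
Then $f \leq F$ with equality at the queries, so the same answers are valid for $f$.

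Every summand in $D(u,y) = \sum_i [ u(i)\log(u(i)/y(i)) - u(i) + y(i) ]$ is non-negative.
Hence
\begin{equation}
D(u,y) \geq u(i)\log\frac{u(i)}{e\, y(i)} + y(i), \quad \forall i . \label{eq_coordinate}
\end{equation}

\emph{Part (a).}
Put $m \coloneqq \lfloor 1/(8\delta) \rfloor$ and $n \coloneqq \lfloor (\log d)/(16\delta) \rfloor$.
Then $N \leq mn$ and $m \leq d/2$.
Let $F$ be the maximum of the functions
\[
\ell_0(y) \coloneqq \sum_{j > m} y(j) - \frac12, \qquad \ell_{ij}(y) \coloneqq y(i) - \sqrt{d}\, y(j) - \delta \quad (i \leq m < j).
\]
If $\ell_0(y) \leq 0$, then $y(i) \geq 4\delta$ for some $i \leq m$ and $y(j) \leq 1/d$ for some $j > m$.
For this pair, $\ell_{ij}(y) \geq 3\delta - d^{-1/2} > 0$.
Thus $F$ is positive on the whole simplex.

Put $p \coloneqq 1/(4n)$.
Since $\log d \leq 8d^{1/8}/e$ and $\delta \geq 2d^{-1/8}$, we have
\[
p \geq \frac{4\delta}{\log d} \geq e\, d^{-1/4}.
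\]
In particular, $n \leq d - m$.
Some $i^\star \leq m$ occurs in at most $n$ of the returned pieces $\ell_{ij}$.
Choose $S \subseteq \{ m+1, \dots, d \}$ of size $n$ that contains every $j$ for which $\ell_{i^\star j}$ was returned.
Let $u$ have mass $3/4$ at $i^\star$ and mass $p$ at each point of $S$.

Suppose that $D(u,y) \leq \delta$.
Pinsker's inequality gives $\ell_0(y) \leq \sqrt{\delta/2} - 1/4 < 0$.
For $i \leq m$ with $i \neq i^\star$, \eqref{eq_coordinate} gives $y(i) \leq \delta$, so $\ell_{ij}(y) \leq 0$.
For $j \in S$, we have $y(j) > d^{-1/2}$, since otherwise \eqref{eq_coordinate} would give $D(u,y) > p\log d^{1/4} \geq \delta$.
So $\ell_{i^\star j}(y) < 0$ as well, and $f(y) = 0$.

\emph{Parts (b) and (c).}
For $\varepsilon \geq 0$, take $F(y) \coloneqq \varepsilon\max_j (1 - d\, y(j)/2)$, which is at least $\varepsilon/2$.
Let $u$ be uniform on a set $S$ of $N$ indices containing those of the returned pieces.
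Then $0 \leq f \leq \varepsilon$.
If $f(y) > 0$, then $y(j) < 2/d$ for some $j \in S$, and therefore
\[
D(u,y) > \frac1N\log\frac{d}{2eN}, \qquad D_\beta(u,y) > \log\frac{d}{2} - \frac{\beta}{\beta-1}\log N .
\]
In case (b), the first bound is at least $(\log d)/(2N)$; take $\varepsilon = \omega((\log d)/(2N))$.
In case (c), the second bound is at least one; take $\varepsilon = 1$.

\subsection{Proof of Theorem \ref{thm_md}}

Put $K \coloneqq d^{1-s}/12$, choose distinct $b_2, \dots, b_d \in [0, 1/d]$, and define
\[
f(x) \coloneqq -x(1) - K\min_{j \geq 2}\, (x(j) + b_j).
\]
The minimum lies in $[0, 3/d]$.
With $r \coloneqq \norm{x - y}_1 \leq 2$, we get
\[
|f(x) - f(y)| \leq r + K\min\{ r, 3/d \} \leq r + K r^s (3/d)^{1-s} \leq 3r^s .
\]
Moreover, $f^\star \leq -1$ and $f(x) \geq -x(1) - 1/4$.
It suffices to show that $x_k(1) \leq 1/2$ for $k \leq K$.

Up to a constant vector, a subgradient at $x_k$ is $-e_1 - Kq_k$, where $e_1$ is the first unit vector and $q_k$ is a probability vector on the indices attaining the minimum.
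The iterates stay in the open orthant because $h$ is Legendre.
So, again up to a constant vector, $\nabla h(x_k)$ equals
\[
z_k \coloneqq \sum_{i < k} \eta_i (e_1 + Kq_i).
\]
Apply the strict monotonicity of $\nabla h$ to $x_k$ and to $x_k$ with two entries swapped.
By symmetry, the entries of $x_k$ are ordered exactly as those of $z_k$, ties included.

Since the $b_j$ are distinct, at most one index $j \geq 2$ with $z_k(j) = 0$ attains the minimum.
By induction, at most $k - 1$ of the entries $z_k(2), \dots, z_k(d)$ are non-zero.
They sum to $K z_k(1)$.
For $k \leq K$, one of them is thus at least $z_k(1)$, which gives $x_k(1) \leq 1/2$.

\subsection{Proof of Theorem \ref{thm_polytope}}

Put $q \coloneqq \lceil N^{s/(2-2s)} \rceil \geq 2$.
For each word $\xi \in \{1, \dots, q\}^N$, choose a unit vector $v_\xi$ such that $|\ip{v_\xi}{v_{\xi'}}| \leq 1/q$ for $\xi \neq \xi'$.
By Hoeffding's inequality and a union bound, normalized random sign vectors in dimension $\lceil 4Nq^2\log q \rceil$ do this with positive probability.
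Let $z_\xi$ be the $N \times q$ table with $z_\xi(t,a) = 1$ if $\xi_t = a$, and zero otherwise.
Define
\[
\mathcal{K} \coloneqq \operatorname{conv}\left\{ \big( v_\xi, z_\xi/\sqrt{N} \big) : \xi \in \{1, \dots, q\}^N \right\}.
\]
Its radius and dimension are as claimed.
Write its points as $x = (v, z/\sqrt{N})$; each row of $z$ is a probability vector.
The hard function is
\[
f(x) \coloneqq \max\left\{ -\ip{v_\xi}{v} - \frac2q,\ \max_{t \leq N}\, \big( -z(t,\xi_t) \big) \right\},
\]
where the word $\xi$ is built as follows.

At each query, choose a pair $(t,a)$ that minimizes $z(t,a)$ over the positions $t$ not yet fixed and all letters $a$, and set $\xi_t \coloneqq a$.
Answer with the largest of the pieces $-z(t',\xi_{t'})$ fixed so far.
The new piece has value at least $-1/q$, and no piece fixed later exceeds it at this query.
The first piece of $f$ does not exceed it either, because $\ip{v_\xi}{v} \geq -1/q$ on $\mathcal{K}$.
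So the answers are valid for $f$, and $f(x_k) \geq -1/2$ for all $k$.
At the vertex indexed by $\xi$, the value of $f$ is $-1$.

On $\mathcal{K}$ we have $\ip{v_\xi}{v} \leq z(t,\xi_t) + 1/q$ for every $t$, as one checks at the vertices.
Thus $f(x) + \ip{v_\xi}{v} \in [-2/q, 1/q]$.
The function $f$ is also $\sqrt{N}$-Lipschitz.
With $r \coloneqq \norm{x - y}_2 \leq 3$, it follows that
\[
|f(x) - f(y)| \leq r + \min\{ \sqrt{N} r, 3/q \} \leq r + (\sqrt{N} r)^s (3/q)^{1-s} \leq 6r^s .
\]
This proves the theorem.

\begin{rem}
The polytope must have many vertices.
A convex function on a polytope with $n$ vertices pulls back to the simplex in $\mathbb{R}^n$.
For a fixed diameter, modulus of continuity, and accuracy, Theorem \ref{thm_first} then needs $O(\log n)$ queries.
\end{rem}

\appendix

\section{Optimization Problems Satisfying the Growth Condition} \label{sec_appendix}

We verify Assumption \ref{assump_growth} for three families of problems.
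The error bounds below come from Theorem \ref{thm_second} and assume $N \geq 18BJ$.

\subsection{Logarithmic Losses and R\'enyi Divergences}

Let $a, z \in (0,1]$, let $p_j > 0$ be finitely many weights summing to one, and let $\Phi_j$ be non-zero completely positive maps.
Consider
\begin{equation}
f(x) \coloneqq -\frac{1}{az}\sum_j p_j \log\tr\left[ \Phi_j(x^a)^z \right]. \label{eq_renyi}
\end{equation}
This function is convex, because $x^a$ is operator concave and $\tr[(\cdot)^z]$ is increasing and concave.
It covers the following problems; see \cite{YCL22} for the definitions of the R\'enyi quantities.
\begin{itemize}
\item Portfolio selection, Poisson inverse problems, and quantum state tomography have $a = z = 1$ and $\Phi_j(X) = \ip{A_j}{X}$ with $A_j \succeq 0$.
\item The Petz--Augustin information of order $\alpha \in (0,1)$ has $z = 1$, $a = 1 - \alpha$, and $\Phi_j(X) = \ip{\rho_j^\alpha}{X}$.
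\item The sandwiched Augustin information, R\'enyi information, and conditional entropy of order $\alpha \in [1/2, 1)$ have $z = \alpha$, $a = (1-\alpha)/\alpha$, and maps of the form $\Phi_j(X) = C_j (I \otimes X) C_j^*$.
\item The Bures--Wasserstein barycenter of matrices $\Sigma_i$ with weights $q_i$, after optimizing over the trace, has $a = 1$, $z = 1/2$, and the single map $\Phi(X) = \bigoplus_i q_i^2 \Sigma_i^{1/2} X \Sigma_i^{1/2}$.
\end{itemize}

\begin{prop}
For the function \eqref{eq_renyi}, there is $u \in \X$ such that $f(x) - f^\star \leq \DQ(u,x)$ for all $x \in \X_+$.
\end{prop}

\begin{proof}
We use two known inequalities for positive definite matrices.
The first, due to Hiai and Petz \cite{HP93}, is
\begin{equation}
\ip{A}{\log(A^{t/2} C A^{t/2})} \geq \ip{A}{t\log A + \log C}, \quad \forall t \geq 0 . \label{eq_hp}
\end{equation}
For the second, put $S(A,C) \coloneqq A^{1/2}\log(A^{-1/2} C A^{-1/2}) A^{1/2}$.
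If a linear map $\Psi$ preserves positive definiteness, then
\begin{equation}
S(\Psi(A), \Psi(C)) \succeq \Psi(S(A,C)). \label{eq_jensen}
\end{equation}
This is the operator Jensen inequality \cite{Cho74} for the logarithm and the unital positive map $Z \mapsto \Psi(A)^{-1/2}\Psi(A^{1/2} Z A^{1/2})\Psi(A)^{-1/2}$.

We may replace $a$ by $(1-r)a$ and $\Phi_j$ by $\Phi_j + r\tr(\cdot) I$ for a small $r > 0$.
Indeed, as $r \downarrow 0$, the perturbed functions $f_r$ converge to $f$ pointwise on $\X_+$, so $\limsup f_r^\star \leq f^\star$.
Since $\DQ(\cdot, x)$ is continuous on $\X$, any limit point of the corresponding matrices $u_r$ works for $f$.

For non-zero $X \succeq 0$, define
\[
M_j \coloneqq \Phi_j(X), \quad c_j \coloneqq (\tr M_j^z)^{1/z}, \quad \pi_j \coloneqq (M_j/c_j)^z, \quad G_j \coloneqq \pi_j^{-t}/c_j,
\]
where $t \coloneqq 1/z - 1$.
Notice that $M_j G_j = \pi_j$.
The function $\varphi(X) \coloneqq \sum_j p_j\log c_j$ has gradient $W \coloneqq \sum_j p_j\Phi_j^*(G_j) \succ 0$.
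It satisfies $\ip{W}{X} = 1$ and $f(x) = -\varphi(x^a)/a$.

Let $\bar{X}$ maximize $\varphi$ over the convex set $\{ X \succeq 0 : \tr X^{1/a} \leq 1 \}$, and use bars for quantities evaluated at $\bar{X}$.
Put $u \coloneqq \bar{X}^{1/a} \in \X$.
By first-order optimality, $\bar{X}$ maximizes $\ip{\bar{W}}{\cdot}$ on this set, with value one.
The equality case of H\"older's inequality gives $\bar{W} = u^{1-a}$, so $u \succ 0$.

Now let $X = x^a$ with $x \in \X_+$.
We have
\begin{align*}
\ip{u}{\log W - \log\bar{W}} &\geq \ip{\bar{X}}{S(\bar{W}, W)} \\
&\geq \sum_j p_j \ip{\bar{M}_j}{S(\bar{G}_j, G_j)} \\
&\geq \sum_j p_j \ip{\bar{\pi}_j}{\log G_j - \log\bar{G}_j} \\
&= \sum_j p_j \left[ t\DQ(\bar{\pi}_j, \pi_j) + \log(\bar{c}_j/c_j) \right] \geq a\left( f(x) - f^\star \right).
\end{align*}
The first line is \eqref{eq_hp} with $A = u$, $C = W^{-1}$, and exponent $1 - a$.
The second is \eqref{eq_jensen} for the map $\sum_j p_j\Phi_j^*$ acting on the diagonal blocks of a block matrix.
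The third is \eqref{eq_hp} with $A = \bar{\pi}_j$ and $C = \bar{c}_j G_j$.

On the other hand, the Golden--Thompson inequality and the Gibbs variational principle give
\[
0 = \log\ip{W}{x^a} \geq \ip{u}{\log W + a\log x - \log u} = \ip{u}{\log W - \log\bar{W}} - a\DQ(u,x).
\]
Combining the two displays proves the claim.
\end{proof}

Algorithm \ref{alg_second} thus has error $O(B(\log N)/N)$ on all of these problems, with an absolute constant and without being told which problem it is solving.
Specialized methods can be faster.
Linear rates are known for the Petz--Augustin information of order above $1/2$ \cite{CTL25}, and for barycenters under a bound on the condition numbers \cite{Afh26}.

\subsection{The Diamond Norm}

Let $\Psi$ be a Hermiticity-preserving map on $d \times d$ matrices, such as the difference of two quantum channels, and let $C$ be its Choi matrix.
Define
\[
M(x) \coloneqq (I \otimes x^{1/2})\, C\, (I \otimes x^{1/2}), \qquad Q(x) \coloneqq \norm{M(x)}_1 .
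\]
Then $Q(x) = \norm{(\Psi \otimes \mathrm{id})(\psi\psi^*)}_1$ for every purification $\psi \in \mathbb{C}^d \otimes \mathbb{C}^d$ of $x^\top$, and the diamond norm of $\Psi$ is $Q^\star \coloneqq \max_{\X} Q$ \cite[Section 3.3]{Wat18}.

For $x \in \X_+$, the matrix $Y \coloneqq (I \otimes x^{-1/2})\, |M(x)|\, (I \otimes x^{-1/2})$ satisfies $-Y \preceq C \preceq Y$.
Hence $Q(y) \leq \ip{Y}{I \otimes y}$, with equality at $y = x$.
So $f \coloneqq -Q$ is convex on $\X_+$, and a partial trace of $-Y$ is a subgradient.

\begin{prop}
If $u$ maximizes $Q$ on $\X$, then $Q^\star - Q(x) \leq 2Q^\star\DM(u,x)$ for all $x \in \X_+$.
\end{prop}

\begin{proof}
Let $\phi$ purify $u^\top$, and let $U$ be the sign of the Hermitian matrix $(\Psi \otimes \mathrm{id})(\phi\phi^*)$.
Put $H \coloneqq (\Psi^* \otimes \mathrm{id})(U)$.
Every unit vector $\psi$ satisfies $|\psi^* H\psi| \leq Q^\star$, and $\phi^* H\phi = Q^\star$.
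So $\phi$ is a top eigenvector of $H$, and $H \succeq Q^\star(2\phi\phi^* - I)$.

By Uhlmann's theorem, $x^\top$ has a purification $\psi$ with $|\phi^*\psi|^2 = F \coloneqq \norm{u^{1/2}x^{1/2}}_1^2$.
Then $Q(x) \geq \psi^* H\psi \geq Q^\star(2F - 1)$.
Some measurement has outcome distributions with the same fidelity $F$ \cite[Section 3.2]{Wat18}.
By Jensen's inequality, their Kullback--Leibler divergence is at least $-\log F \geq 1 - F$.
Hence $1 - F \leq \DM(u,x)$.
\end{proof}

Algorithm \ref{alg_second} therefore computes the diamond norm with relative error at most $342B/N$, however small the norm is.
The multiplicative weights methods that we know of for this type of problem, such as \cite{JJUW11}, give additive guarantees.

\subsection{A Smooth Conditional Entropy}

Let $\rho$ be a density matrix on $\mathbb{C}^n \otimes \mathbb{C}^d$, let $\rho_2$ be its second marginal, and let $\kappa > 0$.
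The information spectrum conditional entropy \cite{DL15} is determined by the minima, as $\kappa$ varies, of
\[
f(x) \coloneqq \tr(\rho - \kappa I \otimes x)_+ ,
\]
where $(\cdot)_+$ is the positive part.
This function is convex and takes values in $[0,1]$.
Its Lipschitz constant can be of order $\kappa n$.

\begin{prop}
For each $\varepsilon \in (0,1]$, there is $u \in \X$ such that
\[
f(x) - f^\star \leq \varepsilon + 2\varepsilon^{-1/2}\DM(u,x)^{1/4}, \quad \forall x \in \X_+ .
\]
\end{prop}

\begin{proof}
Let $u \coloneqq (1 - \varepsilon)x^\star + \varepsilon\rho_2$, where $x^\star$ minimizes $f$ on $\X$.
Then $f(u) \leq f^\star + \varepsilon$.
Following Datta and Renner \cite{DR09}, put $E \coloneqq (u - x)_+$ and $G \coloneqq I \otimes x^{1/2}(x + E)^{-1/2}$.
The matrix $G$ is a contraction, and $G(I \otimes u)G^* \preceq I \otimes x$.
Hence $\tr(G\rho G^* - \kappa I \otimes x)_+ \leq f(u)$, and
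\[
f(x) - f(u) \leq \norm{\rho - G\rho G^*}_1 \leq 2\norm{(I - G)\rho^{1/2}}_{\mathrm{F}} .
\]
Since $\varepsilon\rho_2 \preceq u \preceq x + E$, we have
\[
\varepsilon\norm{(I - G)\rho^{1/2}}_{\mathrm{F}}^2 \leq \norm{(x + E)^{1/2} - x^{1/2}}_{\mathrm{F}}^2 \leq \tr E \leq \DM(u,x)^{1/2}.
\]
The second inequality follows by expanding the square and using $(x + E)^{1/2} \succeq x^{1/2}$.
The third follows from \eqref{eq_pinsker}.
\end{proof}

Taking $\varepsilon = \min\{ 1, (171B/N)^{1/6} \}$ shows that Algorithm \ref{alg_second} has error at most $3(171B/N)^{1/6}$, whatever $n$ and $\kappa$ are.

\end{document}
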